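# When, Why and by How Much Attrition over Several Waves Distorts a Randomized Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout can make the arms of a randomized experiment incomparable. Martel García (2013) proposed a yes-or-no graphical condition for this to happen with one attrition indicator. This study determines the order of the damage for any number of waves, in any directed acyclic graph with hidden variables. It assumes two equally likely arms, an outcome in $[0,1]$, permanent dropout that causes no other variable, and overlap given the recorded history.

Let $\lambda$ be the length of the shortest chain of waves joining the outcome to the treatment, and let $m=\lceil\lambda/2\rceil$. If each arm loses at most a fraction $\varepsilon\le 1/2$, the worst-case bias of the complete-case comparison, as an estimate of the effect among completers, lies between $(\varepsilon/8m)^m$ and $4(3\varepsilon/m)^m$. It is zero when no chain exists. When covariates are unrestricted, no estimator improves on this order: for a fixed graph the minimax error is of order $n^{-1/2}+\varepsilon^m$.

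When the distribution of the records is known, some waves can be weighted away. Those that remain give necessary and sufficient conditions for identifying some subgroup's average effect, and for making the arms agree under the hypothesis of no effect.

## 1 Introduction

Participants leave experiments at different times and for different reasons. One may quit early because of a side effect, and another may move house shortly before the final survey. The researcher then compares the people who remain. This study asks when that comparison is causal, how wrong it can be otherwise, and whether any other analysis could do better.

Theorem 3 of Martel García (2013) addresses the first question for a single indicator $R$. It says that conditioning on response fails exactly when three things hold: the treatment is a parent of $R$, the outcome and $R$ have common causes, and no measured set separates $R$ from the outcome or from the treatment. That statement gives no magnitude and merges all reasons for leaving into one node. Its proof examines conditioning only, so it does not rule out other methods.

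Under the assumptions of Section 3, this study proves three results.

1. **The size of the bias** (Theorem 2). For the effect among completers, the worst-case bias is of order $\varepsilon^{\lceil\lambda/2\rceil}$. Here $\varepsilon$ bounds the observable attrition rate and $\lambda$ is a distance read from the graph. The collider and mediator cases of Martel García both have $\lambda=1$.
2. **No method does better** (Theorem 3). With unrestricted covariates, the same order is a lower bound for every estimator at every sample size. There is a parallel dichotomy for tests of no effect.
3. **What covariates can rescue** (Theorem 4). With the distribution of the records known, everything depends on a set of waves called the core. Four configurations of the core decide whether the population effect, some subgroup effect, only a check of the null, or none of these is guaranteed.

All the graphical conditions can be checked in polynomial time.

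## 2 Literature review

Hernán, Hernández-Díaz and Robins (2004) explained selection bias through colliders. Mohan and Pearl (2014) revisited Martel García's setting and treated recovery of the population effect through inducing paths. The one-wave case of Theorem 4(a), with covariates always recorded, is essentially their criterion.

Later work studies recovery under selection (Correa, Tian and Bareinboim 2019), adjustment with missing data (Saadati and Tian 2019; de Aguas et al. 2025), and effects within the selected sample (Abouei et al. 2024; Mathur and Shpitser 2025; Lin and Liu 2026). Didelez, Kreiner and Keiding (2010) give graphical conditions for testing a null under selection.

For several indicators, Nabi, Bhattacharya and Shpitser (2020) characterize identification of the full law when all response patterns can occur. Tikka and Karvanen (2024) show that this characterization does not carry over to permanent dropout, and give separate sufficient conditions for success and for failure. Karvanen (2026) gives further conditions for failure. These results concern exact identification, and do not give the order of the error when it fails.

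On magnitudes, Horowitz and Manski (2000) and Lee (2009) give bounds that are first order in total or differential attrition. Duarte et al. (2024) compute sharp bounds numerically for a given discrete problem. Greenland (2003) and Ding and Miratrix (2015) observe that collider bias is of higher order in the strength of associations. Theorem 2 leaves those strengths unrestricted. I know of no earlier determination, for all graphs, of the exponent of the attrition rate, or of the criteria in Theorem 4(b) and (c).

Several tools are borrowed.

- The upper bound uses the duplicate-variable device of statistical mechanics (Ginibre 1970), on a dependency graph like that of Erdős and Lovász (1975).
- Hiding information in the fine structure of a covariate comes from Robins and Ritov (1997) and Shah and Peters (2020).
- The weights are inverse probability weights (Robins, Rotnitzky and Zhao 1995). Applying them in an order dictated by the graph follows Tian and Pearl (2002), Bhattacharya et al. (2019) and Guo and Nabi (2026).
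- Parity counterexamples are standard (Shpitser and Pearl 2006). Saki and Faghihi (2026) use them along collider paths in missing-data graphs.

## 3 Directed acyclic graphs with several waves of attrition

### 3.1 Graphs, models and records

**Definition 1** (Attrition DAG). An attrition DAG is a finite directed acyclic graph whose nodes are *variables* and binary *indicators* $R_1,\dots,R_K$, such that:

1. the treatment $Z$ has no parents and is an ancestor of the outcome $Y$;
2. indicators have no children;
3. each variable $v$ has a recording time $t(v)\in\{0,\dots,K,\infty\}$, with $t(Z)=0$ and $t(Y)=K$.

The value $R_k=1$ means that the unit would leave at wave $k$ if still enrolled. Arrows from earlier to later indicators are therefore unnecessary. Write $[k]=\{1,\dots,k\}$ and
$$S_T=\prod_{k\in T}(1-R_k),\qquad S=S_{[K]}.$$
A *completer* has $S=1$. A unit's *record* contains its dropout time and each variable $v$ with $t(v)\le K$ and $S_{[t(v)]}=1$. Variables with $t(v)=\infty$ are hidden. Recording times need not follow the causal order. Let $V_{<k}$ and $V_{\le k}$ be the variables with $t(v)<k$ and $t(v)\le k$.

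A *model* makes each node a measurable function of its parents and its own noise, with independent noises. A function may ignore some parents. The treatment is a fair coin, $Y\in[0,1]$, and the other variables are arbitrary real vectors. Units are independent draws. Every model is required to satisfy *overlap*:
$$P(R_k=0\mid V_{<k},\,S_{[k-1]}=1)>0\quad\text{almost surely, for each }k.$$
Let $\mathcal M_\varepsilon$ be the models with $P(S=0\mid Z=z)\le\varepsilon$ in both arms. A quantity is *identified* if it is determined by the law of the record.

### 3.2 Quantities of interest

Write $v(z)$ for the value of $v$ when $Z$ is set to $z$. For a set of waves $T$, define
$$\Delta_T=E[Y\mid Z=1,S_T=1]-E[Y\mid Z=0,S_T=1],$$
$$\tau_T=E[Y(1)-Y(0)\mid S_T=1].$$
Thus $\tau_\emptyset$ is the average treatment effect (ATE), and $\tau_{[K]}$ is the effect among completers, Martel García's $\mathrm{ATE}_{R=0}$. The complete-case comparison is $\Delta_{[K]}$. The *sharp null* is $Y(1)=Y(0)$ almost surely.

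### 3.3 Useful theorems and definitions

Each node counts as its own ancestor. Two nodes *share a cause* if they have a common ancestor other than $Z$.

**Definition 2** (Chains). A chain of length $r$ in $T$ is a sequence of distinct waves $k_1,\dots,k_r\in T$ such that consecutive nodes in the list $Y,R_{k_1},\dots,R_{k_r}$ share a cause.

- $\lambda(T)$ is the least length of a chain for which there is a directed path from $Z$ to $R_{k_r}$.
- $\lambda_0(T)$ is defined in the same way, but the directed path must avoid $Y$.

The value is $\infty$ if no such chain exists.

If $Y$ is an ancestor of some $R_k$ with $k\in T$, then $\lambda(T)=1$. Otherwise $\lambda(T)=\lambda_0(T)$.

The *moral graph* of an ancestral set joins two nodes whenever both belong to one family of that set. A *family* is a node together with its parents.

**Theorem 1** (Lauritzen et al. 1990). *Let $A,B,W$ be disjoint subsets of an ancestral set. If $W$ separates $A$ from $B$ in its moral graph, then $A$ and $B$ are independent given $W$ in every model.*

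**Lemma 1.** *Under the sharp null, $v(1)=v(0)$ almost surely for every node $v\ne Z$ such that all directed paths from $Z$ to $v$ contain $Y$.*

*Proof.* This holds for $Y$ by assumption. Any other such node has only such nodes as parents. Induct along a topological order. □

## 4 Examples and intuition

Each example includes the arrow $Z\to Y$. Variables named $U$ are hidden.

### 4.1 Example 1: One wave

The collider $Z\to R\leftarrow U\to Y$ has $\lambda=\lambda_0=1$. The mediator graph $Z\to Y\to R$ has $\lambda=1$ and $\lambda_0=\infty$. Both allow bias of order $\varepsilon$, but only the collider can produce an apparent effect when there is none.

In the collider graph, replace $Z\to R$ by $Z\to M\to R$, with $M$ always recorded. Now $M$ separates $Z$ from $R$, so Martel García's Theorem 3 reports identification. But $M$ may be a copy of $Z$, and then nothing has been gained.

### 4.2 Example 2: Bias that passes through several waves

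Consider
$$Z\to R_1\leftarrow U_1\to R_2\leftarrow U_2\to Y.$$
Either wave alone leaves the arms comparable. Together they do not, and $\lambda=2$. One might expect bias of order $\varepsilon^2$. The order is in fact $\varepsilon$, because one rare value of $U_1$ can trigger both waves.

Now lengthen the graph to
$$Z\to R_1\leftarrow U_1\to R_2\leftarrow U_2\to R_3\leftarrow U_3\to Y.$$
Waves 1 and 3 share no cause, so two independent rare events are needed. Theorem 2 bounds the bias by $9\varepsilon^2$, however strong the arrows are. Merging the three waves into one indicator loses this information.

### 4.3 Example 3: Removing one wave closes another

Let $X$ be always recorded, with $X\to R_1$ and
$$R_2\leftarrow U_1\to X\leftarrow U_2\to Y.$$
Among survivors of wave 1 the collider $X$ is active, so wave 2 is informative whether or not one adjusts for $X$. Weighting by $1/P(R_1=0\mid X)$ undoes wave 1 and closes the collider. Wave 2 is then harmless. Theorem 4 repeats this step until it can go no further.

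## 5 When, why and by how much attrition is a problem

Fix an attrition DAG and $0<\varepsilon\le1/2$. For a positive integer $r$, put $m=\lceil r/2\rceil$ and
$$b^-(r)=\Big(\frac{\varepsilon}{8m}\Big)^m,\qquad b^+(r)=4\Big(\frac{3\varepsilon}{m}\Big)^m .$$
Set $b^\pm(\infty)=0$.

**Theorem 2** (Worst-case bias). *For every $T\subseteq[K]$:*

*(a) The supremum of $|\Delta_T-\tau_T|$ over $\mathcal M_\varepsilon$ lies between $b^-(\lambda(T))$ and $b^+(\lambda(T))$.*

*(b) The supremum of $|\Delta_T|$ over the sharp-null models in $\mathcal M_\varepsilon$ lies between $b^-(\lambda_0(T))$ and $b^+(\lambda_0(T))$.*

*The lower bounds hold even if each indicator's dropout probability, given its parents, must be at most $3/4$.*

*Proof.* **Upper bounds.** Let $r=\lambda(T)$ in (a) and $r=\lambda_0(T)$ in (b). Let $N(v)$ be the ancestors of $v$ other than $Z$, so that $v(z)$ is a function of the noises of $N(v)$. We show that every $[0,1]$-valued function $f$ of the noises of $N(Y)$ satisfies
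$$\big|E[f\mid S_T(1)=1]-E[f\mid S_T(0)=1]\big|\le b^+(r).\tag{1}$$

The *depth* of $k\in T$ is the least length of a chain in $T$ ending at $k$, or $\infty$ if there is none. If the depth is less than $r$, then $R_k(1)=R_k(0)$ almost surely. In (a) this is because $R_k$ does not descend from $Z$. In (b) it follows from Lemma 1.

Suppose $r=\infty$, and let $T_1$ be the waves of finite depth. Then $S_{T_1}(z)$ does not depend on $z$. Also $S_{T\setminus T_1}(z)$ uses noises disjoint from those of $(f,S_{T_1})$. Both expectations in (1) therefore equal $E[f\mid S_{T_1}=1]$.

Suppose $r<\infty$. For $1\le i<r$, let $L_i$ be the waves of depth $i$, and let $L_r$ be the rest of $T$. Put $N_0=N(Y)$ and $N_i=\bigcup_{k\in L_i}N(R_k)$. By the definition of depth,
$$N_i\cap N_j=\emptyset\qquad\text{when }|i-j|\ge2.\tag{2}$$
Let $B_i(z)=1-S_{L_i}(z)$. Take two independent copies $\eta,\eta'$ of the whole noise vector, and define
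$$C_i=\max\{B_i(1)(\eta),\,B_i(0)(\eta')\}.$$
The difference in (1), multiplied by $P(S_T(1)=1)\,P(S_T(0)=1)$, equals
$$E\Big[(f(\eta)-f(\eta'))\prod_{i=1}^r(1-C_i)\Big]=\sum_{A\subseteq[r]}(-1)^{|A|}\,E\Big[(f(\eta)-f(\eta'))\prod_{i\in A}C_i\Big].\tag{3}$$

Suppose $A$ omits an index $j$. By (2), the two factors
$$(f(\eta)-f(\eta'))\prod_{i\in A,\ i<j}C_i\qquad\text{and}\qquad\prod_{i\in A,\ i>j}C_i$$
are independent. For $i<r$, exchanging $\eta$ and $\eta'$ leaves $C_i$ unchanged almost surely. The first factor therefore changes sign under the exchange, and has mean zero. So only the term $A=[r]$ survives in (3).

The $m$ variables $C_i$ with $i$ odd are independent, by (2). Writing $p_i(z)=E[B_i(z)]$, the absolute value of (3) is thus at most
$$\prod_{i\text{ odd}}\big(p_i(0)+p_i(1)\big).$$
The same independence gives $\prod_{i\text{ odd}}(1-p_i(z))\ge P(S(z)=1)\ge1-\varepsilon$. Hence
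$$\sum_{i\text{ odd}}p_i(z)\le-\log(1-\varepsilon)\le 3\varepsilon/2 .$$
By the inequality of arithmetic and geometric means, (3) is at most $(3\varepsilon/m)^m$ in absolute value. The multiplier was at least $1/4$, which proves (1).

By randomization,
$$\Delta_T=E[Y(1)\mid S_T(1)=1]-E[Y(0)\mid S_T(0)=1],$$
and $\tau_T$ is a convex combination of the two numbers $E[Y(1)-Y(0)\mid S_T(z)=1]$. Apply (1) with $f=Y(0)$ for $z=1$, and with $f=Y(1)$ for $z=0$. Each of the two numbers is then within $b^+(r)$ of $\Delta_T$. This proves both upper bounds, since $\tau_T=0$ under the sharp null.

**Lower bounds.** To *send* a value along a directed path means to copy it into a separate coordinate of each intermediate variable. Unused variables are constant, and unused indicators are zero.

*The chain model.* Let $k_1,\dots,k_r$ attain $r=\lambda_0(T)<\infty$. Choose a shared cause $c_0$ of $Y$ and $R_{k_1}$. For $1\le i<r$, choose a shared cause $c_i$ of $R_{k_i}$ and $R_{k_{i+1}}$. For $i\ge1$, the variable $c_i$ is not an ancestor of $Y$, since otherwise the chain could start at $k_{i+1}$.

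Each $c_i$ draws a fair bit $s_i$ and sends it to its two nodes. Put $Y=s_0$. Send $s_r:=Z$ to $R_{k_r}$ along a path avoiding $Y$.

For $j\le m$, the variable $c_{2j-1}$ also draws a bit $a_j$ with mean $p=2\varepsilon/m$ and sends it to its two indicators. If $2j-1=r$, then $R_{k_r}$ draws $a_j$ itself. No value other than $s_0$ has to pass through $Y$, so this is a valid construction. It satisfies the sharp null.

Let $d_i=s_{i-1}\oplus s_i$. Set $R_{k_i}=1$ exactly when $a_{\lceil i/2\rceil}=1$, $d_i=1$, and a private fair coin shows heads.

The $d_i$ are independent fair bits, jointly independent of $Z$. So the dropout time is independent of $Z$, and the attrition rate is at most $rp/4\le\varepsilon$. Moreover
$$E\big[(-1)^{d_i}(1-R_{k_i})\mid a_1,\dots,a_m\big]=a_{\lceil i/2\rceil}/4 .$$
Since $Y=Z\oplus d_1\oplus\dots\oplus d_r$,
$$\Delta_T=E\big[(-1)^{d_1+\dots+d_r}\mid S_T=1\big]=\frac{4^{-r}p^m}{P(S_T=1)}\ge b^-(r).$$
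This proves (b). It also proves (a) when $Y$ is not an ancestor of any indicator in $T$.

*The mediator model.* In the remaining case $\lambda(T)=1$. Send $Z$ to $Y$, and send $Y$ to an indicator in $T$. Let the noise $u$ of $Y$ be uniform on $\{0,1,2\}$, and put
$$Y=\big((u+Z)\bmod 3\big)/2 .$$
Units with $Y=0$ leave with probability $q=3\varepsilon/2$, and all others stay. The attrition rate is $\varepsilon/2$, and $\Delta_T=0$ because $Y$ is independent of $Z$.

The ATE is zero. Control dropouts have effect $1/2$ and treated dropouts have effect $-1$, and each group has probability $q/6$. Therefore $E[(Y(1)-Y(0))S_T]=q/12$, so $\tau_T\ge\varepsilon/8=b^-(1)$. □

The complete-case comparison ignores covariates and dropout times. The next theorem shows that, with no restrictions on the covariates, using them cannot improve the order.

**Theorem 3** (No method does better). *Write $\lambda=\lambda([K])$ and $\lambda_0=\lambda_0([K])$. Suppose $n\ge1$ records are observed.*

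*(a) With the infimum taken over all estimators,*
$$\max\Big\{\frac{b^-(\lambda)}2,\ \frac1{8\sqrt n}\Big\}\ \le\ \inf_{\hat\tau}\ \sup_{\mathcal M_\varepsilon}E\,|\hat\tau-\tau_{[K]}|\ \le\ b^+(\lambda)+\frac3{\sqrt n}.$$
*The difference of completers' sample means satisfies the upper bound.*

*(b) If $\lambda_0=\infty$, permuting treatment labels among completers, with any statistic of their labels and outcomes, gives a test of the sharp null that is valid at every $n$.*

*(c) If $\lambda_0<\infty$, there is a model $M_*\in\mathcal M_\varepsilon$ with completely random dropout and ATE at least $b^-(\lambda_0)$, with the following property. At every $n$, any test with level $\alpha$ over the sharp-null models in $\mathcal M_\varepsilon$ has power at most $\alpha$ against $M_*$.*

*Proof.* **Part (b).** Apply (1) to indicator functions of $Y$. Under the sharp null, $Y$ and $Z$ are then independent given $S=1$. Given the set of completers and their outcomes, their labels are exchangeable.

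**Part (c).** Let $M_0$ be the chain model for $T=[K]$. Call the variables other than $Z$ and $Y$ covariates. Pad them so that each is a string of $\ell$ bits in $M_0$.

Define $M_*$ as follows.

- Each covariate is an independent uniform point of $[0,1)$. Those on one fixed directed path from $Z$ to $Y$ also carry a copy of $Z$.
- The indicators are independent coins that reproduce the law of the dropout time in $M_0$.
- Given $Z=z$, the outcome is Bernoulli with mean $E_{M_0}[Y\mid Z=z,S=1]$.

In $M_0$ the dropout time is independent of $Z$. So the treatment, the dropout time and the recorded outcome have the same joint law in $M_0$ and $M_*$. In $M_*$, both the ATE and $\tau_{[K]}$ equal the value of $\Delta_{[K]}$ in $M_0$, which is at least $b^-(\lambda_0)$.

Next we disguise $M_0$. Divide $[0,1)$ into $J$ equal cells, where $2^\ell$ divides $J$. For each covariate, label the cells by $\ell$-bit strings, using each string equally often. Each node decodes its parents' strings and acts as in $M_0$. A covariate then outputs a uniform point from the cells that bear its own string, with a copy of $Z$ wherever $M_*$ has one. Every choice of labels gives a sharp-null model in $\mathcal M_\varepsilon$.

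Choose the labellings uniformly and independently, and then draw $n$ units. Condition on all the units' underlying values in $M_0$. Different covariates are now independent.

For one covariate, the law of the $n$ chosen cells is invariant under permutations of the cells. Given that the chosen cells are distinct, the points therefore have the same law as $n$ independent uniform points given distinct cells. In both schemes, a repeated cell has probability at most $\binom n2 2^\ell/J$.

It follows that, with $g$ covariates, the law of the sample under this mixture of null models is within $g\,n^22^\ell/J$ in total variation of its law under $M_*$. A level-$\alpha$ test rejects with probability at most $\alpha$ under the mixture. Letting $J\to\infty$ proves (c).

**Part (a), lower bound.** Suppose two laws of the sample, possibly mixtures, have targets $t_0,t_1$ and total variation distance $d$. By the triangle inequality, every estimator has risk at least $|t_1-t_0|(1-d)/2$ under one of them.

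If $Y$ is an ancestor of an indicator, compare the mediator model with its null version $Y=u/2$. They have the same law of records. Otherwise $\lambda=\lambda_0$. When this is finite, compare $M_*$ with the mixtures above. In either case the risk is at least $b^-(\lambda)/2$.

For the second term, take no attrition and $Y(0)=0$. Let $Y(1)$ be Bernoulli with mean $1/2+1/(2\sqrt n)$ or with mean $1/2$. The Kullback–Leibler divergence of the first sample law from the second is at most $1/2$. Pinsker's inequality gives $d\le1/2$, so the risk is at least $1/(8\sqrt n)$.

**Part (a), upper bound.** Let $n_z$ count the completers in arm $z$, and estimate that arm's mean by $1/2$ if $n_z=0$. Given $n_z$, the mean squared error is at most $1/(2(n_z+1))$. The count is binomial with success probability at least $1/4$, so $E[1/(n_z+1)]\le4/n$. The expected absolute error in estimating $\Delta_{[K]}$ is thus at most $2\sqrt{2/n}\le3/\sqrt n$. Now apply Theorem 2(a). □

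The disguise in Theorem 3 uses covariates too fine for the sample to resolve. If their relation to dropout can be learned, as when they have a fixed finite range and the sample is large, the question becomes one of identification.

**Definition 3** (Core). Let $H_T$ be the moral graph of the ancestors of $\{Y\}\cup\{R_k:k\in T\}$. A wave $k\in T$ is *open in $T$* if $H_T$ has a path from $R_k$ to $Y$ that avoids $V_{<k}$. Starting from $T=[K]$, repeatedly delete the latest wave that is not open in the current set. The set $T^*$ that remains is the *core*.

**Lemma 2** (Reweighting). *The law of $(Z,Y)$ on the event $S_{T^*}=1$ is identified, by giving positive weights to the completers. In particular, $\Delta_{T^*}$ is identified.*

*Proof.* For $k\in T$, let $A_k(T)$ be the component of $R_k$ in $H_T$ after removing $V_{<k}$. Let $W_k(T)\subseteq V_{<k}$ be the nodes outside this component that are adjacent to it. Put
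$$O_T=\{Z,Y\}\cup\bigcup_{k\in T}W_k(T).$$
These sets can only shrink when $T$ shrinks.

When $k$ is deleted from $T$, write $W_k=W_k(T)$ and define
$$e_k(W_k)=P(R_k=0\mid W_k,\,S_{T\cap[k-1]}=1).$$
For each set $T$ visited, let $w_j^T=\prod_{i\in[j]\setminus T}1/e_i(W_i)$.

We prove two statements by induction along the deletions. First, each $e_i$ defined so far is identified, and is almost surely positive on $S_{[i-1]}=1$. Second,
$$E\big[g\,S_{T\cap[j]}\big]=E\big[g\,S_{[j]}\,w_j^T\big]\tag{4}$$
for all $0\le j\le K$ and all nonnegative functions $g$ of $O_T\cap V_{\le j}$. Both are trivial for $T=[K]$. Let $k$ be the next wave deleted, and put $T'=T\setminus\{k\}$ and $A=A_k(T)$.

*The new weight is identified.* Let $w=w^T_{k-1}=w^T_k$. Applying (4) at $j=k-1$ and at $j=k$ gives
$$e_k(W_k)=\frac{E[w(1-R_k)\mid W_k,\,S_{[k-1]}=1]}{E[w\mid W_k,\,S_{[k-1]}=1]}.$$
The right side involves only records. Since $w$ is a positive function of $V_{<k}$, overlap makes it positive. By (4), the laws of $W_k$ on $S_{[k-1]}=1$ and on $S_{T\cap[k-1]}=1$ have the same null sets. So positivity holds under both.

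*The component $A$ contains nothing needed later.* It excludes $Z$, and it excludes $Y$ because $k$ is not open. For $i<k$, it is disjoint from $W_i(T)\subseteq V_{<k}$.

Every $i\in T$ with $i>k$ is open. Hence $A_i(T)$ lies in the component of $Y$ in $H_T$ with $V_{<k}$ removed. Each node of $W_i(T)$ lies in that component or in $V_{<k}$. It follows that $A$ contains no indicator later than $R_k$, and that $A\cap O_{T'}=\emptyset$.

*Equation (4) holds for $T'$.* For $j<k$ there is nothing new to prove. Let $j\ge k$. By Theorem 1, $A$ is independent of the rest of $H_T$ given $W_k$. All indicators in $A$ other than $R_k$ belong to waves in $T\cap[k-1]$. Therefore
$$P(R_k=0\mid O_{T'},\,W_k,\,S_{T'\cap[j]}=1)=e_k(W_k).$$
For a nonnegative function $g$ of $O_{T'}\cap V_{\le j}$, this gives
$$E\big[g\,S_{T'\cap[j]}\big]=E\big[(g/e_k)\,S_{T\cap[j]}\big].$$
Applying (4) to $g/e_k$ completes the induction. The lemma is the case $T=T^*$, $j=K$. □

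Say that *some subgroup effect is identified* if one functional of the law of the record equals $E[Y(1)-Y(0)\mid\mathcal E]$ in every model, for some event $\mathcal E$ of positive probability. The event may be unobserved and may vary with the model.

**Theorem 4** (What survives attrition).

*(a) The ATE is identified if and only if $T^*=\emptyset$. Moreover, if a set of waves $A$ does not contain $T^*$, then three models with the same law of records have $\tau_A=-1/8$, $0$ and $1/8$.*

*(b) Some subgroup effect is identified if and only if no directed path leads from $Z$ to a core indicator. In that case $\tau_{T^*}=\Delta_{T^*}$. Otherwise there are two models with the same law of records, in which every unit's effect is $1/4$ and $-1/4$ respectively.*

*(c) If every directed path from $Z$ to a core indicator contains $Y$, the reweighted outcome distributions of the two arms agree under the sharp null. Otherwise there is a sharp-null model in which every treated completer has a higher outcome than every control completer. Its law of records is also that of a model in which every unit's effect is $1/4$.*

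*Proof.* **Sufficiency.** Lemma 2 identifies the law of $Y(z)$ given $S_{T^*}(z)=1$. If the core is empty, this is the law of $Y(z)$. If no core indicator descends from $Z$, the conditioning event is the same for both values of $z$, so $\Delta_{T^*}=\tau_{T^*}$. Under the condition in (c) and the sharp null, Lemma 1 shows that neither the outcome nor the event depends on $z$.

**Necessity.** Let $T=T^*\ne\emptyset$. Indicators outside $T$ are set to zero.

*Step 1: paths.* For each $k\in T$, take a shortest path
$$R_k,\ x_{k,1},\ \dots,\ x_{k,r_k}=Y$$
in $H_T$ that avoids $V_{<k}$. No $x_{k,i}$ is an indicator. Indeed, the neighbours of an indicator are its parents, which are adjacent to one another, so a shortest path would skip it. Thus each $x_{k,i}$ is a variable with recording time at least $k$.

Let $x_{k,i}$ draw a fair bit $s_{k,i}$ and include it in its value. Different pairs $(k,i)$ use independent bits, even where paths meet.

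*Step 2: differences.* For $i<r_k$, the nodes $x_{k,i}$ and $x_{k,i+1}$ belong to the family of some node of $H_T$. That node computes $d_{k,i}=s_{k,i}\oplus s_{k,i+1}$. It sends this bit along a directed path, possibly of length zero, until the path first meets $Y$ or a core indicator.

Let $\mu_k$ and $\mu_Y$ be the parities of the differences that arrive at $R_k$ and at $Y$. These nodes can then compute, respectively,
$$F_k=s_{k,1}\oplus\mu_k,\qquad \xi=\mu_Y\oplus\bigoplus_{k\in T}s_{k,r_k}.$$
Each difference arrives exactly once, and the differences along a path telescope. Hence
$$\bigoplus_{k\in T}F_k=\xi.\tag{5}$$

Send $Z$ to $Y$, and set
$$Y=\frac14\Big(1+h+\sum_{k\in T}2^{-k}s_{k,r_k}\Big),$$
where $h\in\{-1,0,1,2\}$ is a function of $(\xi,Z)$ chosen below. Then $Y\in[0,1)$. A child of $Y$ can read the bits $s_{k,r_k}$ from the fractional part of $4Y$, and $h$ from its integer part.

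*Step 3: overlap.* Flip all the bits $s_{k,1},\dots,s_{k,r_k}$ of one path. This preserves the distribution of the noises and every difference. It flips $F_k$ and $\xi$, and fixes every other $F_j$. The only variables that change are the $x_{k,i}$, so $V_{<k}$ is unchanged.

In each model below, $R_k$ equals $F_k$ or $F_k\oplus Z$. The flip therefore shows that
$$P(R_k=0\mid V_{<k},\,S_{[k-1]}=1)=1/2\qquad(k\in T).$$

*Step 4: part (a).* Put $R_k=F_k$ and $h=\theta\xi Z$, for $\theta\in\{-1,0,1\}$. Only $Y$ depends on $\theta$. By (5), completers have $\xi=0$, so the three models produce identical records.

A unit's effect is $\theta\xi/4$. If $k\in T\setminus A$, flipping path $k$ preserves $S_A$ and flips $\xi$. Hence $\tau_A=\theta/8$. The ATE is the case $A=\emptyset$.

*Step 5: parts (b) and (c).* Suppose a directed path leads from $Z$ to a core indicator $R_j$. Send $Z$ along it. Put $R_j=F_j\oplus Z$, and $R_k=F_k$ for the other $k\in T$. In ordinary arithmetic, let
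$$h=\xi+\theta(Z-\xi).$$
If the path avoids $Y$, allow $\theta\in\{-1,0,1\}$. If it contains $Y$, allow only $\theta=\pm1$. Then $h\equiv Z\pmod2$, so the next node on the path can read $Z$ from $Y$.

By (5), completers have $\xi=Z$, and so $h=Z$. The records are again identical for all allowed $\theta$. Every unit's effect is $\theta/4$, so every subgroup's average effect is $\theta/4$.

The choices $\theta=\pm1$ prove (b). When the path avoids $Y$, the choices $\theta=0$ and $\theta=1$ prove (c), since treated completers have $Y\ge1/2$ and control completers have $Y<1/2$. □

| Core | ATE identified | Some subgroup effect identified | Reweighted arms always agree under the sharp null |
|---|---|---|---|
| Empty | Yes | Yes | Yes |
| Nonempty, not reached from $Z$ | No | Yes | Yes |
| Reached from $Z$, but only through $Y$ | No | No | Yes |
| Reached from $Z$ by a path avoiding $Y$ | No | No | No |

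Table 1: The four cases of Theorem 4. "Reached" refers to directed paths.

In the second row, the core is the unique smallest set $A$ for which $\tau_A$ is identified. In the last two rows, Theorem 2 with $T=T^*$ gives the order of the bias that remains after reweighting.

### 5.1 Diagnosis

Martel García recommends testing whether treatment affects attrition. That test relies on a stability assumption, which excludes exact cancellations. The assumption matters: in every counterexample above, the dropout time has the same distribution in both arms. In those of Theorem 4, dropout at each wave is independent of the entire recorded history.

Given a graph, the following steps need no stability assumption.

1. Compute $\lambda_0([K])$. If it is infinite, the permutation test on completers is valid.
2. If it is finite and attrition is at most $\varepsilon$, reject the sharp null when the completers' sample means differ by more than $b^+(\lambda_0)+3/(\alpha\sqrt n)$. This test has level $\alpha$, by Theorem 2(b), the sampling bound in Theorem 3 and Markov's inequality.
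3. Report $b^+(\lambda([K]))$ as a bound on the bias for the effect among completers.
4. If the dropout regressions can be estimated credibly, compute the core and consult Table 1.

The two distances require only breadth-first searches. The core requires at most $K^2$ connectivity checks.

## 6 Discussion

The attrition rate alone does not determine how well the arms can be compared. At the same rate, the worst-case bias can be zero or of the order of any positive integer power of that rate. A higher power rests on substantive claims that certain waves share no cause, and those claims need a defence in each application.

The results have the following limits.

- Theorem 2 determines the exponent exactly, but its upper and lower bounds differ by a factor $4\cdot24^m$.
- The lower bounds of Theorem 3 allow arbitrary covariates. Smoothness or a fixed finite range can permit better estimators. I do not determine the best rate under such restrictions.
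- The counterexamples of Theorem 4 lose half of the remaining units at each core wave. They also use deterministic relations and an outcome with more than two values. Assuming a binary outcome, light attrition or full support may identify more.
- Intermittent nonresponse, interference between units, and effects of dropout on other variables are not covered.

## 7 Conclusion

For permanent dropout that causes no other variable, a bounded outcome, and overlap given the recorded history, the graph determines how badly attrition can distort the effect among completers. The worst-case bias is of order $\varepsilon^{\lceil\lambda/2\rceil}$, and with unrestricted covariates no estimator improves on that order.

When the law of the records is known, the waves outside the core can be weighted away. The directed paths from the treatment to the core then decide what remains. If there are none, a subgroup effect is identified. If all of them pass through the outcome, the reweighted arms still agree under the sharp null. If one avoids the outcome, attrition can make a treatment that affects no one look exactly like one that helps everyone.
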